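\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\mainmatter

\title{The Smallest Ratio of Essential Graphs to DAGs in a Search Space Closed Under Arrow Deletion Is $3^{-n/3+o(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Smallest Ratio of Essential Graphs to DAGs}
\institute{}
\maketitle

\begin{abstract}
Pe\~na \cite{Pena2013} estimated that the ratio of essential graphs (EGs) to directed acyclic graphs (DAGs) is about 0.27, and found the same value for connected graphs. He concluded that little is gained by searching over EGs instead of DAGs. We determine how small the ratio can be when the search space is restricted. We prove that it is at least $3^{-n/3}$ in every nonempty set of DAGs on $n$ nodes that is closed under arrow deletion, although a single EG may represent $n!$ DAGs. We also construct such a set with ratio $3^{-n/3+O(n^{2/3})}$. Both statements remain true when only the connected graphs in the set are counted. The lower bound only needs closure under the deletion of arrows that lie in triangles. Under this weaker assumption, it is attained exactly whenever 3 divides $n$.
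\end{abstract}

\section{Introduction}

An algorithm that learns a Bayesian network from data may move between directed acyclic graphs (DAGs)\footnote{Graphs are labeled, with node set $\{1,\ldots,n\}$. As in \cite{Pena2013}, $\#$ denotes cardinality.} or between their Markov equivalence classes, which are represented by essential graphs (EGs). There are fewer EGs than DAGs, but they are harder to handle. The ratio of EGs to DAGs is the usual measure of what the second option saves. Gillispie and Perlman found by enumeration that it is close to 0.27 for 7-10 nodes \cite{GP2002}. Pe\~na obtained similar estimates for up to 31 nodes by Markov chain Monte Carlo, both for all graphs and for connected EGs (CEGs) and connected DAGs (CDAGs) \cite{Pena2013}. He inferred that the saving is moderate, and that connectivity does not increase it. Schmid and Sly later proved that the ratio of EGs to DAGs tends to a positive constant \cite{SS2022}.

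These results concern the space of all DAGs. In practice, the space is usually pruned first. One may bound the number of parents, the number of arrows or the treewidth, or allow only the adjacencies selected by preliminary independence tests \cite{PIM2008,TBA2006}. Each of these constraints, and any combination of them, remains satisfied when an arrow is deleted. Each also discards almost all DAGs, so the value 0.27 need not apply. How small can the ratio be in such a space? The trivial bound is $1/n!$, because no class has more than $n!$ members. We are not aware of a better published bound that holds for all these spaces.

Earlier work deals with particular families. Radhakrishnan et al.\ showed that, when the skeleton is a tree, the size of a class is the product of the sizes of its chain components \cite[Lemma 3.2]{RSU2018}. Such a product is at most $3^{n/3}$. Katz et al.\ proved that the expected logarithm of the class size is bounded for randomly ordered random graphs of constant density \cite{KSSU2019}. In the other direction, Jahn et al.\ proved that sparse random DAGs can have classes of size $2^{\Omega(n/\log^2 n)}$ with high probability \cite{JES2025}.

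We prove that the ratio is at least $3^{-n/3}$ in every space that is closed under arrow deletion, and that the constant in the exponent is optimal. Thus, the bound that holds class by class for trees holds on average in all these spaces, including those that contain classes of factorial size.

Section \ref{sec:spaces} states the bound and gives the matching examples. Section \ref{sec:connected} does the same for connected graphs. Section \ref{sec:discussion} comments on the results and lists open questions. The proof of the bound occupies the two appendices.

\section{Extension to Restricted Search Spaces}\label{sec:spaces}

A \emph{space} is a nonempty set $\cD$ of DAGs on $n$ nodes. Let $\#DAGs(\cD)$ be its cardinality and $\#EGs(\cD)$ the number of equivalence classes that meet it. The \emph{ratio} of $\cD$ is
\[
R(\cD)=\frac{\#EGs(\cD)}{\#DAGs(\cD)}.
\]
We call $\cD$ \emph{monotone} if deleting any arrow from a member gives a member. We call it \emph{weakly monotone} if this holds for the arrows that lie in a triangle of the skeleton. We call it \emph{saturated} if it is a union of equivalence classes. For instance, the DAGs that represent a family of DAG models closed under taking submodels form a saturated monotone space.

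\begin{theorem}\label{the:main}
Every weakly monotone space $\cD$ on $n$ nodes satisfies $R(\cD)\geq 3^{-n/3}$.
\end{theorem}

The proof is in Appendix B. It moves the weight of large classes to classes of subgraphs, in such a way that no class receives more than $3^{n/3}$. The difficulty is that a graph is a subgraph of many others, and that the next theorem leaves no room for an exponential loss.

\begin{theorem}\label{the:tight}
\begin{itemize}
\item[(a)] If 3 divides $n$, then some saturated weakly monotone space has ratio exactly $3^{-n/3}$.
\item[(b)] For every $n$, there is a saturated monotone space $\cS_n$ with
\[
R(\cS_n)\leq 3^{-\lfloor n/3\rfloor}\exp(n^{1/3}+n^{2/3}/2).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Recall that an \emph{immorality} with center $x$ is a pair of arrows $a\to x\leftarrow b$ with $a$ and $b$ non-adjacent. Two DAGs are equivalent if and only if they have the same skeleton and the same immoralities \cite{VP1990}. A tree with $m$ nodes has $m$ orientations without immoralities, one for each choice of source.

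For (a), take the class without immoralities whose skeleton consists of $n/3$ disjoint paths with three nodes. It has $3^{n/3}$ members, and it is weakly monotone because it has no triangles.

For (b), let $\cS_n$ consist of the DAGs in which every node has at most one parent and every connected component has at most three nodes. This space is saturated and monotone. Its classes correspond to the forests whose components have at most three nodes. If $i+2j+3t=n$, then there are $n!/(i!\,j!\,2^j\,t!\,2^t)$ forests with $i$, $j$ and $t$ components of sizes 1, 2 and 3, and each gives a class of size $2^j3^t$.

Put $\tau=\lfloor n/3\rfloor$ and $F=n!/(\tau!\,2^\tau)$. The forests with $t=\tau$ show that $\#DAGs(\cS_n)\geq 3^\tau F$. On the other hand, $n!/(t!\,2^t)\leq F(2\tau)^{\tau-t}\leq Fn^{(i+2j)/3}$. Hence
\[
\#EGs(\cS_n)\leq F\sum_{i,j\geq 0}\frac{n^{i/3}}{i!}\,\frac{(n^{2/3}/2)^j}{j!}=F\exp(n^{1/3}+n^{2/3}/2).
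\]
\qed
\end{proof}

\begin{table}[t]
\caption{The ratio in some saturated spaces, for $n$ divisible by 3.}\label{tab:ratio}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
{\bf SPACE} & {\bf MONOTONE} & {\bf RATIO}\\
\hline All DAGs \cite{SS2022} & yes & $\Theta(1)$\\
\hline Skeleton within $n/3$ fixed disjoint triangles & yes & $(11/25)^{n/3}$\\
\hline Theorem \ref{the:tight}(b) & yes & $3^{-n/3+O(n^{2/3})}$\\
\hline Theorem \ref{the:tight}(a) & weakly & $3^{-n/3}$\\
\hline Complete DAGs & not even weakly & $1/n!$\\
\hline
\end{tabular}
\end{center}
\end{table}

Table \ref{tab:ratio} compares these spaces with some others. Its second row uses that there are 11 EGs and 25 DAGs on three nodes. Its last row shows that some closure assumption is necessary.

Theorem \ref{the:main} also applies when sparsity is encouraged by a prior instead of being imposed.

\begin{corollary}
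Let $D$ be a random DAG on $n$ nodes, and let $s(D)$ be the size of its class. Assume that equivalent DAGs have the same probability, and that deleting an arrow never lowers the probability. Then the expectation of $1/s(D)$ is at least $3^{-n/3}$.
\end{corollary}

\begin{proof}
The distribution is a mixture of the uniform distributions on the nonempty sets $\{D:\Pr(D)\geq z\}$ with $z>0$. These sets are saturated monotone spaces. In a saturated space, the average of $1/s(D)$ equals the ratio. \qed
\end{proof}

\section{Extension to Connected Graphs}\label{sec:connected}

A learnt EG is expected to be connected \cite{GP2002}, which is why Pe\~na studied $\frac{\#CEGs}{\#CDAGs}$. In the unrestricted space, he suggested that small ratios come from graphs with many connected components \cite[Section 3]{Pena2013}. The spaces in Theorem \ref{the:tight} fit this picture. One may therefore hope for a better bound when the graphs are connected. However, the exponential rate stays the same.

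\begin{theorem}\label{the:connected}
\begin{itemize}
\item[(a)] Let $\cD$ be a weakly monotone space, and let $\cD_k$ be the set of its members with exactly $k$ connected components. If $\cD_k$ is nonempty, then $R(\cD_k)\geq 3^{-n/3}$.
\item[(b)] If $1\leq k<\lfloor (n-1)/3\rfloor$, then some saturated weakly monotone space, all of whose members have $k$ connected components, has ratio at most $3\cdot 3^{-n/3}$.
\item[(c)] For $n\geq 5$, there is a saturated monotone space in which
\[
\frac{\#CEGs}{\#CDAGs}\leq 2R(\cS_{n-1})=3^{-n/3+O(n^{2/3})}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Deleting an arrow that lies in a triangle does not change the connected components. So $\cD_k$ is weakly monotone, and (a) follows from Theorem \ref{the:main}.

For (b), we adapt the extremal tree of \cite[Corollary 3.4]{RSU2018}. Take $t=\lfloor (n-1)/3\rfloor$ disjoint directed paths with three nodes. Select one node in each of $t-k+1\geq 2$ of these paths. Make the selected nodes the parents of each node outside the paths. This DAG has $k$ components and no triangles, and all the added arrows are in immoralities. Its class has $3^t\geq 3^{n/3-1}$ members and is the required space.

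For (c), consider the DAGs with the following three properties. The skeleton is a forest, and removing the node $n$ from it leaves components with at most three nodes. Every node other than $n$ has at most one parent. The node $n$ has at most one parent or has no children. This space is monotone. It is saturated because, when the skeleton is a forest, the class determines which nodes have several parents and what those parents are.

Let $f$ range over the forests that index the classes of $\cS_{n-1}$, and let $s(f)$ be the product of the component sizes of $f$. There are $s(f)$ ways of joining the node $n$ to $f$ so as to obtain a tree. Since $f$ has at least two components, each such tree is the skeleton of exactly two classes of the space. One has no immoralities. In the other, the node $n$ has no children, and this class has $s(f)$ members. By the Cauchy-Schwarz inequality,
\[
\frac{\#CEGs}{\#CDAGs}\leq\frac{2\sum_f s(f)}{\sum_f s(f)^2}\leq\frac{2\sum_f 1}{\sum_f s(f)}=2R(\cS_{n-1}).
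\]
\qed
\end{proof}

\section{Discussion}\label{sec:discussion}

In the unrestricted space, replacing DAGs by EGs divides the number of states by a constant \cite{Pena2013,SS2022}. We have shown that the largest such factor over all monotone spaces is $3^{n/3-O(n^{2/3})}$, whether or not the graphs are required to be connected. So the conclusion that the saving is moderate does not extend to all pruned spaces. On the other hand, no monotone pruning makes the saving superexponential. As in \cite{Pena2013}, these are statements about the size of the whole space, not about the states that a particular algorithm visits.

Three questions remain open. The first is whether a loss of order $n^{2/3}$ in the exponent is unavoidable for monotone spaces. The second concerns monotone spaces whose constraints involve the skeleton only. Requiring the skeleton to be a matching gives ratio $2^{-n/2+O(\sqrt n)}$, by the computation in Theorem \ref{the:tight}(b), and we do not know whether a smaller exponential rate is possible. The third concerns spaces given by a fixed graph of allowed adjacencies. We do not know whether the disjoint triangles of Table \ref{tab:ratio} are the worst case among these.

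\section*{Appendix A: Counting EGs with Hooks}

This appendix assigns weights that sum to at most 1 in every equivalence class. We write $\pa(x)$ for the set of parents of $x$, and $D[K]$ for the subgraph of $D$ induced by $K$. We use two standard facts.
\begin{itemize}
\item[(F1)] An arrow $a\to b$ is \emph{covered} if $\pa(b)=\pa(a)\cup\{a\}$. Reversing a covered arrow gives an equivalent DAG. If $D$ and $D'$ are equivalent, then $D$ can be turned into $D'$ by successive reversals of covered arrows, in which only the arrows directed differently in $D$ and $D'$ are reversed \cite{Chickering1995}.
\item[(F2)] A connected DAG without immoralities has exactly one source, and all the other nodes descend from it. Indeed, a shortest path between two sources would contain an immorality.
\end{itemize}

A parent $u$ of $x$ is the \emph{leader} of $x$ if all the other parents of $x$ are parents of $u$. By acyclicity, a node has at most one leader. The \emph{hook} $T(v)$ of a node $v$ is the smallest set that contains $v$ and that contains $x$ whenever it contains the leader of $x$ and $\pa(x)\supseteq\pa(v)$. Hooks play the role of the chain components that appear when He et al.\ count a class by choosing roots recursively \cite{HJY2015}.

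\begin{lemma}\label{lem:nested}
If $x\in T(v)$ and $x\neq v$, then $x$ is a descendant of $v$, $\pa(v)\subsetneq\pa(x)$ and $T(x)\subseteq T(v)\setminus\{v\}$. If $T(v)$ and $T(v')$ intersect, then $v\in T(v')$ or $v'\in T(v)$.
\end{lemma}

\begin{proof}
Consider the sequence formed by $x$, its leader, the leader of its leader, and so on. Then $x\in T(v)$ if and only if the sequence reaches $v$ and the parent sets of all its terms up to $v$ contain $\pa(v)$. This gives the first statement. The inclusion of parent sets is strict because the leader of $x$ is not a parent of $v$. For the second statement, take $x$ in both hooks. Both $v$ and $v'$ occur in the sequence of $x$, and the one that occurs first is in the hook of the other. \qed
\end{proof}

Given a set of nodes $P$, we call a nonempty set $K$ a \emph{$P$-patch} if $D[K]$ is connected and has no immoralities, and $\pa(x)\setminus K=P$ for all $x\in K$.

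\begin{lemma}\label{lem:patch}
The maximal $P$-patches are the hooks $T(v)$ with $\pa(v)=P$. If two equivalent DAGs agree on all the arrows with an endpoint in $P$, then they have the same maximal $P$-patches.
\end{lemma}

\begin{proof}
Let $\pa(v)=P$. If $u$ is the leader of $x$, then $\pa(x)\subseteq\pa(u)\cup\{u\}$. By induction, every $x\in T(v)$ has $\pa(x)\setminus T(v)=P$, and its parents in $T(v)$ are pairwise adjacent. So $T(v)$ is a $P$-patch.

Conversely, let $K$ be a $P$-patch. By (F2), it contains exactly one node $v$ with $\pa(v)=P$. Any other node $x\in K$ has parents in $K$, and these are pairwise adjacent. The last of them in a topological order is the leader of $x$. By induction along that order, $K\subseteq T(v)$. The first statement follows.

For the second statement, (F1) reduces the task to the reversal of one covered arrow $a\to b$ with $a,b\notin P$. Let $K=T(v)$ be a maximal $P$-patch. If $a\in K$, then $b\in K$ by the definition of a hook. If $b\in K$, then $a\in K$ because $a\in\pa(b)\setminus P$. So $K$ contains both endpoints or neither, and it is still a $P$-patch after the reversal. The reversed arrow is covered too. Hence every maximal $P$-patch of either DAG is a $P$-patch of the other, and the maximal ones coincide. \qed
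\end{proof}

We call a node \emph{lower} if it is the center of an immorality or a descendant of such a center. The remaining nodes form the \emph{top} $U$ of the DAG. The components of $D[U]$ are the maximal $\emptyset$-patches. Hence equivalent DAGs have the same top, by Lemma \ref{lem:patch}.

The \emph{profile} of $D$ consists of the skeleton of $D[U]$ and the parent sets of the lower nodes. It determines the skeleton and the immoralities of $D$, and therefore its class. It also determines the hooks of the lower nodes, since these hooks contain lower nodes only. The \emph{weight} of a profile $E$ is
\[
w(E)=\prod_{v\text{ lower}}\frac{1}{|T(v)|}.
\]

\begin{lemma}\label{lem:kraft}
The weights of the distinct profiles in an equivalence class sum to at most 1.
\end{lemma}

\begin{proof}
Order the nodes uniformly at random. Say that a profile is \emph{selected} if each lower node $v$ comes first in $T(v)$. By Lemma \ref{lem:nested}, hooks are nested or disjoint. Moreover, whether $v$ comes first in $T(v)$ is independent of the relative order of $T(v)\setminus\{v\}$. So $E$ is selected with probability $w(E)$. This is the hook length formula for forests \cite[Section 5.1.4]{Knuth1973}. It remains to show that two distinct profiles in one class are never selected together.

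Let $D$ and $D'$ be equivalent DAGs with distinct profiles and common top $U$. Replacing $D'[U]$ by $D[U]$ leaves a DAG with the same profile, so we may assume that $D[U]=D'[U]$. Let $v$ be the first node in a topological order of $D$ whose parents differ in $D$ and $D'$. Then $v$ is lower. Let $P$ be its parent set in $D$. The nodes of $P$ have the same parents and the same adjacencies in both DAGs, so Lemma \ref{lem:patch} applies. It shows that the hook of $v$ in $D$ equals the hook in $D'$ of a node $v'$ whose parent set in $D'$ is $P$. The node $v'$ is lower and differs from $v$. These two nodes cannot both come first in the same set. \qed
\end{proof}

\section*{Appendix B: Proof of the Lower Bound}

We now prove Theorem \ref{the:main}. Put $c=3^{1/3}$, and note that $c>10/7>4/3$.

An \emph{anchor} is a lower node that has exactly two parents, both in the top. A \emph{helper} is a node whose parent set consists of an anchor and one or both parents of that anchor. For a lower node $x$, let $\beta(x)=c$ if $x$ is an anchor, $\beta(x)=4/3$ if $x$ is a helper, and $\beta(x)=1$ otherwise. The \emph{charge} of a profile $E$ with top $U$ is
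\[
C(E)=c^{|U|}\prod_{x\text{ lower}}\beta(x).
\]
Let $\cD$ be a weakly monotone space, and let $\cE$ be the set of profiles of its members. The theorem is the combination of three inequalities:
\begin{itemize}
\item[(i)] $\#DAGs(\cD)\leq\sum_{E\in\cE}C(E)$,
\item[(ii)] $\sum_{E\in\cE}C(E)\leq c^n\sum_{E\in\cE}w(E)$, and
\item[(iii)] $\sum_{E\in\cE}w(E)\leq\#EGs(\cD)$.
\end{itemize}

\subsection*{Inequality (i)}

We define a map $\phi:\cD\to\cD$. We then show that, for each profile $E$, there are at most $C(E)$ DAGs $D$ such that $\phi(D)$ has profile $E$.

\paragraph{Blocks.}
A \emph{block} of $D$ is a maximal 2-connected subgraph or a bridge of the skeleton of the top, with the directions given by $D$. By (F2), a block $B$ has a unique source $q$. Any other node $z$ of $B$ has a parent in $B$. Since the nodes of $\pa(z)\cup\{z\}$ are pairwise adjacent, all the parents of $z$ are in $B$. In particular, $z$ is the source of every other block that contains it.

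Suppose that $B$ has at least three nodes. Then $B-q$ is connected, so it has a unique source $u$, and $\pa(u)=\{q\}$. We call $q\to u$ the \emph{first arrow} of $B$, and we call the nodes of $B$ other than $q$ and $u$ \emph{inner}.

Every inner node $z$ has at least two parents. Indeed, if $p$ were its only parent, then $z$ would be a source of the connected DAG $B-p$. This DAG has another source, namely $u$ if $p=q$ and $q$ otherwise, contrary to (F2). Consequently, a topological order of $B$ begins with $q,u,x$, where $\pa(x)=\{q,u\}$. If there is a fourth node $y$, then
\begin{equation}\label{eq:fourth}
\pa(y)\in\bigl\{\{q,u\},\{q,x\},\{u,x\},\{q,u,x\}\bigr\}.
\end{equation}

\paragraph{The map.}
Call a triple $(q,u,x)$ of distinct nodes \emph{cyclic} if $q<u<x$, $u<x<q$ or $x<q<u$. Exchanging two entries turns a cyclic triple into a non-cyclic one, and vice versa. Call a block \emph{bad} if it has at least four nodes, or if it is a triangle whose topological order is cyclic. Let $W$ consist of the lower nodes of $D$, the inner nodes of the bad blocks, and all their descendants. We obtain $\phi(D)$ by deleting the first arrow of every bad block whose source is not in $W$. Each deleted arrow lies in a triangle $q,u,x$ whose other arrows are kept. Hence $\phi(D)\in\cD$.

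We claim that $W$ is the set of lower nodes of $\phi(D)$. A node in the top of $D$ belongs to $W$ exactly when it is inner in a bad block or has a parent in $W$. So there are three kinds of blocks. A block whose source is in $W$ lies inside $W$. Any other bad block has only the endpoints of its first arrow outside $W$. The remaining blocks are disjoint from $W$.

The parents of a node outside $W$ are outside $W$, and the arrows of $\phi(D)$ outside $W$ are those of the blocks of the third kind. They form no immorality, so the nodes outside $W$ are in the top of $\phi(D)$.

The nodes of $W$ keep all their parents. Each of them equals or descends from a node $z\in W$ that has no parent in $W$. If $z$ is lower in $D$, then it has no lower parent, so it is the center of an immorality. This immorality survives in $\phi(D)$. Otherwise, $z$ is inner in a bad block. Its parents are then the endpoints of the first arrow of that block, and this arrow has been deleted. So $z$ is again the center of an immorality of $\phi(D)$. The claim follows. We have also shown that the blocks of $\phi(D)$ are bridges and non-cyclic triangles.

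\paragraph{Recovering $D$.}
Fix a profile $E$ with top $U$, and let $G$ be its skeleton on $U$. Suppose that $\phi(D)$ has profile $E$, and let $K$ be a connected component of $G$.

The source $r$ of $\phi(D)[K]$ determines all the directions in $K$. Indeed, every other node of $K$ descends from $r$, so the source of each block is its node nearest to $r$. This directs the bridges. In a triangle with a given source, only one order of the other two nodes is non-cyclic.

If a deleted arrow $q\to u$ has $u\in K$, then $u=r$, because $q$ was the only parent of $u$. Moreover, $q\in U\setminus K$, because the other nodes of $K$ descend from $u$. Therefore, $D$ is determined by $E$ together with one \emph{record} for each component $K$. The record is the deleted arrow that points into $K$ if there is one, and the source $r$ otherwise.

Call a pair $\{q,u\}$ a \emph{link} if it is the parent set of an anchor and its two nodes lie in different components of $G$. The link is \emph{double} if it has at least two anchors, or if one of its anchors is a parent of a helper. Otherwise, it is \emph{single}. For a double link, both $q\to u$ and $u\to q$ are \emph{candidates}. For a single link with anchor $x$, the only candidate is the arrow $q\to u$ for which $(q,u,x)$ is cyclic.

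Every deleted arrow is a candidate. For a bad triangle this is immediate, and for a larger block the link is double by (\ref{eq:fourth}).

\paragraph{Counting the records.}
Let there be $s$ single links and $d$ double links. Let $m_K$ be $|K|$ plus the number of candidates that point into $K$. The record of $K$ has at most $m_K$ possible values, and
\begin{equation}\label{eq:sum}
\sum_K m_K=|U|+s+2d.
\end{equation}
Furthermore, the two candidates of a double link are never both recorded.

Choose the records independently and uniformly. For a double link $e$ between $K$ and $K'$, let $A_e$ be the event that both of its candidates are recorded. Condition on the failure of any set of other events $A_f$. Overwriting the records of $K$ and $K'$ with the candidates of $e$ makes $A_e$ occur, and cannot cause any other $A_f$ to occur. This operation is at most $m_Km_{K'}$-to-one. So the conditional probability of $A_e$ is at least $1/(m_Km_{K'})$. By the chain rule, the number $N(E)$ of DAGs $D$ such that $\phi(D)$ has profile $E$ satisfies
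\[
N(E)\leq\prod_K m_K\prod_{e\text{ double}}\Bigl(1-\frac{1}{m_Km_{K'}}\Bigr),
\]
where $K$ and $K'$ in the second product are the components joined by $e$.

Assign each double link to whichever of its two components has the larger $m_K$, breaking ties arbitrarily. Let $d_K$ be the number of links assigned to $K$. Then $0\leq d_K\leq m_K-1$ and
\begin{equation}\label{eq:N}
N(E)\leq\prod_K m_K(1-m_K^{-2})^{d_K},
\end{equation}
with $0^0=1$. We claim that, for all integers $0\leq h\leq m-1$,
\begin{equation}\label{eq:num}
m(1-m^{-2})^h\leq c^{m-h}(4/3)^h.
\end{equation}
For $h=0$, this is the inequality $m\leq 3^{m/3}$, which also underlies the bound of Moon and Moser \cite{MM1965}. For $m\geq 2$, the logarithms of both sides are affine in $h$, so it remains to check $h=m-1$. For $m=2,3,4,5$, the left-hand side is at most $1.50$, $2.38$, $3.30$, $4.25$, and the right-hand side is at least $1.90$, $2.53$, $3.38$, $4.51$. For $m\geq 6$, we have $m\leq c(4/3)^{m-1}$ by induction, since $6<\frac{10}{7}(\frac43)^5$ and $\frac{m+1}{m}<\frac43$. This proves (\ref{eq:num}).

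By (\ref{eq:sum}), (\ref{eq:N}) and (\ref{eq:num}),
\[
N(E)\leq c^{|U|}\,c^s\,(4c/3)^d.
\]
Every link has an anchor, which contributes $c$ to $C(E)$. Every double link has a further anchor or a helper, which contributes at least $4/3$. Different links use different nodes, and $\beta\geq 1$. Hence $N(E)\leq C(E)$. Summing over $E\in\cE$ gives (i).

\subsection*{Inequality (ii)}

We average over arrows that do not affect the ancestor relation, a device also used in \cite{BT2017,SS2022}. Divide $\cE$ into groups according to the top $U$, the skeleton on $U$, and the ancestor relation among the lower nodes. It suffices to prove (ii) within one group. Fix an order $x_1,\ldots,x_\ell$ of the lower nodes that is compatible with the ancestor relation of the group.

For a profile $E$ in the group, let
\[
g_j(E)=\prod_{v}\frac{k_v}{k_v+1},\qquad k_v=|T(v)\cap\{x_1,\ldots,x_{j-1}\}|,
\]
where $v$ ranges over the lower nodes other than $x_j$ whose hook contains $x_j$. This number depends only on the parent sets of $x_1,\ldots,x_j$. For each $v$, the factors telescope over $j$ to $1/|T(v)|$. So $w(E)=\prod_j g_j(E)$. Define
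\[
Z_j=\sum_E\ \prod_{i\leq j}\bigl(c\,g_i(E)\bigr)\prod_{i>j}\beta(x_i),
\]
where the sum is over the group. Then $c^{|U|}Z_0=\sum_E C(E)$ and $c^{|U|}Z_\ell=c^n\sum_E w(E)$. We prove that $Z_{j-1}\leq Z_j$ for each $j$.

Write $x=x_j$. If $x$ has no lower leader in $E$, then $g_j(E)=1$. Since $\beta(x)\leq c$, the term of $E$ does not decrease.

Divide the remaining profiles into \emph{cells}. Two profiles are in the same cell if they differ only in $\pa(x)$ and give $x$ the same leader $u$. Within a cell, $\pa(x)=\{u\}\cup S$, where $S$ ranges over a family $\cA$ of subsets of $\pa(u)$.

The family $\cA$ is closed under taking subsets. Indeed, for $p\in S$, the arrow $p\to x$ lies in the triangle $p,u,x$, so deleting it from a member of $\cD$ gives a member of $\cD$. The deletion does not change the ancestor relation. It can create or destroy immoralities only at $x$ and at the children of $x$. These nodes descend from the lower node $u$, so the top does not change either. Hence the new profile is in the same cell.

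The node $x$ has a lower parent, so it is not an anchor in any profile of the cell. Thus, the values $\beta(x_i)$ with $i>j$ are constant on the cell. So are the values $g_i$ with $i<j$. It is therefore enough to show that
\begin{equation}\label{eq:cell}
\sum_{S\in\cA}\beta(x)\leq c\sum_{S\in\cA}g_j.
\end{equation}
Note that, for a lower node $v\neq x$, we have $x\in T(v)$ if and only if $u\in T(v)$ and $\pa(v)\subseteq S$.

\paragraph{Case 1: $u$ is an anchor.}
Then $u$ has no lower parents, so $T(u)$ is the only hook of a lower node that contains $u$. Hence $g_j=1$ if $S\neq\pa(u)$, and $g_j\geq 1/2$ if $S=\pa(u)$. Moreover, $\beta(x)=1$ if $S$ is empty, and $\beta(x)=4/3$ otherwise. If $\pa(u)\notin\cA$, then (\ref{eq:cell}) holds term by term. Otherwise, $\cA$ consists of all four subsets of $\pa(u)$. The left-hand side of (\ref{eq:cell}) is then 5, and the right-hand side is at least $7c/2>5$.

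\paragraph{Case 2: $u$ is not an anchor.}
The leader of a helper is an anchor, so $\beta(x)=1$ throughout the cell. By Lemma \ref{lem:nested}, the lower nodes whose hooks contain $u$ can be listed as $v_1=u,v_2,\ldots,v_r$ with $v_i\in T(v_{i+1})$. Every lower node has a parent, so
\[
\pa(v_1)\supsetneq\pa(v_2)\supsetneq\cdots\supsetneq\pa(v_r)\neq\emptyset.
\]
The hook $T(v_i)$ contains $v_1,\ldots,v_i$, which all precede $x$. Hence $k_{v_i}\geq i$. Let $t(S)$ be the number of indices $i$ with $\pa(v_i)\subseteq S$. These are the last $t(S)$ indices, and thus
\[
g_j\geq\prod_{i=r-t(S)+1}^{r}\frac{i}{i+1}=1-\frac{t(S)}{r+1}.
\]

At most a fraction $2^{-|P|}$ of the members of $\cA$ contain a given set $P$. Indeed, each such member gives $2^{|P|}$ members by removing a subset of $P$, and all the sets so obtained are distinct. Since $|\pa(v_i)|\geq r-i+1$, the average of $t(S)$ over $\cA$ is at most $1-2^{-r}$. So the average of $g_j$ is at least
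\[
1-\frac{1-2^{-r}}{r+1}\geq\frac34.
\]
The last inequality is an equality for $r=1,2$ and is immediate for $r\geq 3$. Since $3c/4>1$, we obtain (\ref{eq:cell}). This proves (ii).

\subsection*{Inequality (iii)}

Every profile in $\cE$ belongs to exactly one equivalence class, and that class meets $\cD$. Summing Lemma \ref{lem:kraft} over the classes that meet $\cD$ gives (iii).

Together, (i), (ii) and (iii) give $\#DAGs(\cD)\leq 3^{n/3}\,\#EGs(\cD)$. \qed

\end{document}
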